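# Dynamic Quadric Inclusion Programs: the Price of a Stable $\mathcal H_\infty$-Model

Claude

*Autonomous unpublished manuscript*

**Abstract—**The Quadric Inclusion Program of Thomas and Sentis fits a norm-bounded model-set of least cone width by a lossless convexification, but it needs a constant output weight and preselected poles. This note drops both restrictions. The fit remains convex except for the requirement that the model be stable. We bound the price of this requirement for discrete-time models of unrestricted order, on noise-free data of bounded gain that contain the whole frequency response of at least one stable plant. With one output nothing is lost. With two or more outputs losslessness fails, and for single-input systems we find the exact worst-case loss. In all dimensions the loss is at most a factor of 1.055, and it can exceed 1.023; centering the model on one of the plants can lose a factor of 2. We also construct an infinite family of stable two-output plants, of gain below 2, for which every stable model within $1+\varepsilon$ of the infimal stable width has nominal gain $\exp(\Omega(\varepsilon^{-1/2}))$.

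## I. Introduction

Robust control design starts from a model-set $A+B\Delta C$ that covers the behavior of the plant, and surplus uncertainty in this set makes the design conservative. Thomas and Sentis [1] measure a model-set by its generalized cone width, and their Quadric Inclusion Program (QIP) minimizes this width over $A$, $B$ and $C$ together. Dynamics enter only through a fixed basis of input filters. The user must therefore choose the poles, and the output weight $B$ cannot vary with frequency. The second restriction alone can cost an unbounded factor in width (Remark 1).

A common alternative takes the nominal model as given and fits uncertainty around it. This leads to linear matrix inequalities in the frequency domain [2], and to linear programs in recent work on conformance [3]. Centering on a member of the plant family loses at most a factor of two, by the usual argument for interpolatory algorithms [4], and it can lose that much. We know of no better general guarantee for the problem considered here.

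The nominal response can also be optimized together with the uncertainty. Hindi, Seong and Boyd [5] do this separately at each frequency, and [6] fits nominal responses and ellipses for scalar systems. Centers chosen frequency by frequency, however, need not form the response of a stable causal system.

Clearing the denominator is an old way to make a fit with free poles convex [7], [8]. Its known weakness is that a stable plant can yield an unstable model [9]. For model reduction, Megretski [10] recovers a stable model from a convex relaxation, with a guarantee that depends on the order. The guarantees below do not.

In this note we clear the denominator in the QIP (Section II) and determine how much of its losslessness survives. The data are assumed to be noise-free, to have bounded gain, and to contain the response of one stable plant. Section III proves that the extension is lossless for one output. Sections IV and V bound the loss by an explicit constant $\gamma_m$ for one input and $m$ outputs, and by 1.055 in general. Section VI constructs families of stable plants showing that $\gamma_m$ is exact and exceeds one for every $m\ge2$, and that nearly optimal stable models can require exponentially large gain.

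## II. The Dynamic Quadric Inclusion Program

We work with $n$ inputs and $m$ outputs. The variable $z$ is the unit delay, $\mathbb T$ is the unit circle, and $\int$ denotes the mean over $\mathbb T$. Let $\mathcal R$ be the real-rational matrices with no poles in $|z|\le1$. A square $B\in\mathcal R$ is a *unit* if $B^{-1}\in\mathcal R$. We write $\|C\|_2^2=\int\|C\|_F^2$ and

$$\theta_a(z)=\frac{a-z}{1-az},\qquad P_a(z)=\frac{1-a^2}{|1-az|^2}\qquad(-1<a<1).$$

Two classical facts are used throughout.

- **(S) Spectral factorization** [11]. A real-rational matrix that is finite and positive definite on $\mathbb T$ can be written there as $BB^*$, and as $\tilde B^*\tilde B$, with units $B,\tilde B$. A positive semidefinite trigonometric matrix polynomial of degree $d$ with real coefficients equals $C^*C$ for a real polynomial matrix $C$ of degree at most $d$.
- **(P) Poisson–Jensen** [12]. Scalar $f\in\mathcal R$ satisfy $\log|f(a)|\le\int P_a\log|f|$, with equality if $f$ has no zeros in $|z|<1$.

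**Definition 1** (Admissible Data). A data set $\mathcal D$ is a set of triples $(z,x,y)\in\mathbb T\times\mathbb C^n\times\mathbb C^m$. A stable plant $G\in\mathcal R$ *generates* all the triples $(z,x,G(z)x)$. We call $\mathcal D$ *admissible* if $\|y\|\le\Gamma\|x\|$ on $\mathcal D$ for some $\Gamma$, and if $\mathcal D$ contains the triples generated by some $G_0\in\mathcal R$, called the *anchor*.

Every finite, nonempty family of stable plants generates admissible data.

**Definition 2** (Models and Width). A *model* is a triple $(L,N,C)$ of matrices in $\mathcal R$, where $L$ is $m\times m$ with $\det L(0)\ne0$, $N$ is $m\times n$, and $C$ has $n$ columns. It *includes* $\mathcal D$ if

$$\|L(z)y-N(z)x\|\le\|C(z)x\|\qquad\forall\,(z,x,y)\in\mathcal D.\tag{1}$$

Its *width* is $W=|\det L(0)|^{-1/m}\|C\|_2$, and it is *stable* if $L$ is a unit. The infimum of $W$ over all models that include $\mathcal D$ is $W_{\rm cvx}$. The infimum over the stable ones is $W_{\rm st}$.

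For a stable model, (1) is the inclusion $y\in\{(A+B\Delta C)x:\|\Delta\|\le1\}$, with nominal model $A=L^{-1}N\in\mathcal R$ and unit weight $B=L^{-1}$. We then also describe the model by $(A,B,C)$. By (P) and Jensen's inequality,

$$\log W\ \ge\ \int\log\left(|\det B|^{1/m}\|C\|_F\right).\tag{2}$$

The quantity in parentheses is the cone width of [1] at one frequency. Equality holds when $\|C\|_F$ is constant. If $C$ does not vanish on $\mathbb T$, this can be arranged by moving a scalar unit from $C$ to $B$. Thus $W_{\rm st}$ measures the least cone width averaged over frequency in decibels.

Call a model *regular* if $\det L\ne0$ and $C^*C\succ0$ on $\mathbb T$.

**Lemma 1.** *A model that includes admissible data can be replaced, at an arbitrarily small increase in width, by a regular polynomial model that includes the same data. If the model is already polynomial, its degree need not increase.*

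*Proof.* Given $\eta>0$, choose real polynomial matrices with

$$\Gamma\|L'-L\|_\infty+\|N'-N\|_\infty+\|C'-C\|_\infty\le\eta,$$

$L'(0)=L(0)$, and $\det L'\ne0$ on $\mathbb T$. Taylor truncation, followed by replacing $L'(z)$ with $L'(rz)$ for a suitable $r$ near 1, achieves this. On $\mathcal D$,

$$\|L'y-N'x\|^2\le(\|C'x\|+\eta\|x\|)^2\le(1+\eta)\left(\|C'x\|^2+\eta\|x\|^2\right).$$

For the new input weight, stack $C'$ on $\sqrt\eta I$ and multiply by $\sqrt{1+\eta}$. Let $\eta\to0$. ∎

**Problem 1** (Dynamic QIP of Degree $d$). Let $\Phi=(I,zI,\dots,z^dI)^T$. Over real $L=\sum_{j=0}^dL_jz^j$, $N=\sum_{j=0}^dN_jz^j$ and $X_C$,

$$\begin{aligned}\text{maximize}\quad&\log\det L_0\\ \text{subject to}\quad&L_0=L_0^T\succ0,\quad X_C\succeq0,\quad\operatorname{tr}X_C=1,\\ &\|L(z)y-N(z)x\|^2\le x^*\Phi(z)^*X_C\Phi(z)x\quad\forall\,(z,x,y)\in\mathcal D.\end{aligned}$$

This program is convex. With $L$ constant, it is the noise-free QIP of [1] for the basis $\Phi$, written in the variable $L_0=X_B^{1/2}$. The triples generated by one plant $G$ together require

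$$\begin{pmatrix}I&LG-N\\(LG-N)^*&\Phi^*X_C\Phi\end{pmatrix}\succeq0\quad\text{on }\mathbb T,$$

which the Kalman–Yakubovich–Popov lemma [13] turns into one linear matrix inequality.

A feasible point gives a model with $C=X_C^{1/2}\Phi$ and width $(\det L_0)^{-1/m}$. Conversely, a model with $C\ne0$ can be *normalized* to $\|C\|_2=1$ and $L(0)\succ0$, by scaling the triple and multiplying $(L,N)$ on the left by an orthogonal matrix. Let $W_d$ be the infimal width in Problem 1.

**Proposition 1** (Convergence in the Degree). *For admissible data, $W_d\downarrow W_{\rm cvx}$. Suppose further that the data are generated by a family containing $G_0$ and all $G_0+\eta e_ie_j^T$, with $\eta>0$, and that its members satisfy $|G(z)-G(z')|_1\le\ell|z-z'|$ on $\mathbb T$, where $|\cdot|_1$ sums the moduli of the entries. Then*

$$W_d\le\Big(1+\frac{2\pi\ell}{\eta(d+2)}\Big)W_{\rm cvx}.$$

*Proof.* The first claim follows from Lemma 1. For the second, let $(L,N,C)$ include the data. Comparing $G_0$ with $G_0+\eta e_ie_j^T$ gives $\eta|x_j|\,\|Le_i\|\le2\|Cx\|$. Hence $\|LMx\|\le(2/\eta)|M|_1\|Cx\|$ for every matrix $M$. For each plant $G$ in the family and $z,\zeta\in\mathbb T$, it follows that

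$$\|L(\zeta z)G(z)x-N(\zeta z)x\|\le\Big(1+\frac{2\ell}\eta|\zeta-1|\Big)\|C(\zeta z)x\|.\tag{3}$$

Take the Fejér–Korovkin kernel $\phi(\zeta)\propto|\sum_{j=0}^d\zeta^j\sin\frac{(j+1)\pi}{d+2}|^2$ with $\int\phi=1$ [14]. It satisfies

$$\int\phi\,|\zeta-1|^2=2-2\cos\frac\pi{d+2}\le\frac{\pi^2}{(d+2)^2}.$$

Average $L(\zeta z)$, $N(\zeta z)$ and $(C^*C)(\zeta z)$ against $\phi$. By (S), the averages are $L'$, $N'$ and $C'^*C'$ for real polynomial matrices of degree at most $d$, with $L'(0)=L(0)$ and $\|C'\|_2=\|C\|_2$. Cauchy–Schwarz in (3) gives $\|(L'G-N')x\|\le(1+\frac{2\pi\ell}{\eta(d+2)})\|C'x\|$. ∎

*Remark 1* (Constant Output Weights). Consider the two plants $\pm(1,z)^T$. If $L$ is constant, inclusion forces $\|L(1,z)^T\|\le\|C(z)\|$. Then $\|C\|_2^2\ge\|L\|_F^2\ge2|\det L|$, so $W\ge\sqrt2$ whatever basis is used. The stable model $L=\left(\begin{smallmatrix}1&0\\-Mz&M\end{smallmatrix}\right)$, $N=0$, $C=1$ has width $M^{-1/2}$ for any $M>0$.

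Problem 1 does not enforce stability. The omission is harmless whenever a best stable model exists.

**Proposition 2.** *If a stable model attains $W_{\rm st}$, then $W_{\rm st}=W_{\rm cvx}$.*

*Proof.* Let $(L,N,C)$ attain $W_{\rm st}$, and suppose that a narrower model $(L',N',C')$ includes the data. We may assume $C'\neq0$ and normalize both. Take $(1-\varepsilon)(L,N)+\varepsilon(L',N')$, with the input weight that stacks $\sqrt{1-\varepsilon}\,C$ on $\sqrt\varepsilon\,C'$. This model includes the data by convexity of the squared norm. It is narrower than $W_{\rm st}$ by concavity of $\log\det$, and it is stable for small $\varepsilon>0$, a contradiction. ∎

The infimum need not be attained, so we next show how to stabilize a model directly.

## III. Proof of Losslessness for One Output

Fix a regular model $(L,N,C)$, of width $W$, that includes admissible data. By (S), $L^*L=L_o^*L_o$ for a unit $L_o$. Then $L=\Theta L_o$, where $\Theta\in\mathcal R$ is unitary on $\mathbb T$ and hence contractive in the disk. Absorbing an orthogonal factor into $L_o$, we take $\Theta(0)\succ0$, with eigenvalues $a_1,\dots,a_m\in(0,1]$. Thus

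$$|\det L_o(0)|^{-1}=a_1\cdots a_m\,|\det L(0)|^{-1}.\tag{4}$$

If $\det\Theta(0)=1$, then $\det\Theta\equiv1$ by the maximum principle, and the model is already stable. Let $E=LG_0-N$ be the residual of the anchor.

**Lemma 2** (Recentering). *Let $K=I+\Theta H$ with $H\in\mathcal R$, and put $A=G_0+L_o^{-1}HE\in\mathcal R$. Every triple in $\mathcal D$ satisfies*

$$L(y-Ax)=v-KEx,\qquad\|v\|\le\|Cx\|,\quad\|Ex\|\le\|Cx\|,\tag{5}$$

*where $v=Ly-Nx$.*

*Proof.* We have $LA=N+E+\Theta HE=N+KE$. The two bounds are (1) for the given triple and for the anchor. ∎

The choice $K=I$, $B=2L_o^{-1}$ centers the model on the anchor and has width at most $2W$. For the scalar plants $\pm1$, centering on either plant does double the width. A better $K$ comes from an identity of the kind used by de Leeuw and Rudin [15], who write an inner function as a difference of outer ones.

**Theorem 1** (One Output). *For admissible data with $m=1$ and any number of inputs, $W_{\rm st}=W_{\rm cvx}$.*

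*Proof.* Let $a=\Theta(0)<1$. The function $K=(1-a\Theta)^2/(1+a\Theta)^2$ has the form required by Lemma 2, with $H=-4a/(1+a\Theta)^2$. On $\mathbb T$,

$$1+|K|=\frac{2(1+a^2)}{|1+a\Theta|^2}.$$

By (5), the data are included by $(A,B,C)$ with the unit

$$B=\frac{2(1+a^2)}{(1+a\Theta)^2L_o}.$$

By (4), this stable model has width $\frac{2a}{1+a^2}W<W$. Lemma 1 lets $W$ approach $W_{\rm cvx}$. ∎

## IV. A Scalar Extremal Problem

With several outputs, moving the center of an ellipsoid in one direction also forces it to grow in the others. The resulting cost is governed by a problem of Szegő type: minimize $\int\log(1+t)$ given $\int P_a\log t=\log\tau$. For $0<a<1$ and $\tau>0$, put

$$\sigma=\min(\tau,1/a),\qquad\mu=\frac{1-a}{1+a},\qquad J_a(\tau)=\log\frac{1+\sigma}{1+a^2\sigma}+\mu\log\frac\tau\sigma.\tag{6}$$

The derivative of $J_a$ with respect to $\log\tau$ is

$$\nu_a(\tau)=\frac{\sigma(1-a^2)}{(1+\sigma)(1+a^2\sigma)}.$$

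It rises from $0$ to $\mu$ on $(0,1/a]$ and is constant afterwards. So $J_a$ is positive, increasing, convex and 1-Lipschitz as a function of $\log\tau$. Both lemmas below rest on the identity

$$|1+a\sigma w|^2+\sigma|1-aw|^2=(1+\sigma)(1+a^2\sigma|w|^2).\tag{7}$$

**Lemma 3** (Construction). *Let $\lambda=\frac12\log(\tau/\sigma)$, $h(w)=\frac{1-w}{1+w}$ and*

$$g_*(w)=\frac{\sqrt{(1+\sigma)(1+a^2\sigma)}}{1+a\sigma w}\,e^{\lambda h(w)},$$

*so that $2\log g_*(a)=J_a(\tau)$. For every $\varepsilon>0$ there are real polynomials $k,g$ with*

$$k(0)=1,\qquad1+\tau|k|^2\le|g|^2\ \text{ on }|w|\le1,\qquad|g|\le(1+\varepsilon)g_*\ \text{ on }[0,1].$$

*In particular, $g$ is a unit.*

*Proof.* Let $k_*(w)=\frac{1-aw}{1+a\sigma w}e^{\lambda(h(w)-1)}$, so that $k_*(0)=1$. In the open disk $|e^{\lambda h}|\ge1$, and $\tau e^{-2\lambda}=\sigma$. Hence (7) gives $1+\tau|k_*|^2\le|g_*|^2$ there. Choose $r<1$ close to 1, and take sufficiently long Taylor polynomials of $k_*(rw)$ and $(1+\varepsilon/2)g_*(rw)$. ∎

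**Lemma 4** (Converse). *Let $t\ge0$ be continuous on $\mathbb T$, with $\log\tau=\int P_a\log t$ finite.*

*(i) We have $\int\log(1+t)\ge J_a(\tau)$.*

*(ii) If $\log(a\tau)\ge\delta>0$ and $\int\log(1+t)\le J_a(\tau)+\varepsilon$ with $\varepsilon>0$, then $\max t\ge\mu^2\exp(b/\sqrt\varepsilon)$, where $b>0$ depends only on $a$ and $\delta$.*

*Proof.* Define, almost everywhere,

$$t_*=\sigma\left|\frac{1-a\theta_a}{1+a\sigma\theta_a}\right|^2,\qquad p=\frac{t_*}{1+t_*},\qquad X=\log\frac t{t_*}.$$

Then

$$\log(1+t)=\log(1+t_*)+pX+D,\qquad D=\log(1-p+pe^X)-pX\ge0.$$

Since $|1-a\theta_a|^2=(1-a^2)P_a$, identity (7) gives $p=\nu_a(\tau)P_a$. By (7) and (P), using $\theta_a(0)=a$ and $\theta_a(a)=0$,

$$\int\log(1+t_*)=\log\frac{1+\sigma}{1+a^2\sigma},\qquad\int P_a\log t_*=\log\sigma.$$

Therefore $\int pX=\nu_a(\tau)\log(\tau/\sigma)=\mu\log(\tau/\sigma)$, and $\int\log(1+t)=J_a(\tau)+\int D$. This proves (i).

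In (ii) we have $\sigma=1/a$, $\int D\le\varepsilon$ and $\int pX\ge4\beta$, where $\beta=\mu\delta/4$. Also

$$p=\frac{(1-a)^2}{|1-az|^2}\ge\mu^2,\qquad1-p=\frac{a|1-z|^2}{|1-az|^2}\ge\frac a4|1-z|^2.$$

As $t_*\ge p$, we have $X\le M:=\log(\max t/\mu^2)$, and in particular $M>0$.

As a function of $X$, $D$ is convex and vanishes with its derivative at $0$. Its second derivative on $[0,\beta]$ is at least $p(1-p)e^{-\beta}$. So wherever $X\ge\beta$,

$$D\ge\tfrac12p(1-p)\beta e^{-\beta}X\ge b_0|1-z|^2X,\qquad b_0=a\mu^2\beta e^{-\beta}/8.$$

Split $\mathbb T$ into the set where $X<\beta$, the remaining part of the arc $|1-z|<r$, and the rest. The arc has measure at most $r$, so

$$4\beta\le\int pX\le\beta+Mr+\frac{\varepsilon}{b_0r^2}.$$

Taking $r^2=\varepsilon/(b_0\beta)$ gives $M\ge2\beta\sqrt{b_0\beta/\varepsilon}$. ∎

## V. Stabilizing a Model with Several Outputs

We keep the regular model and the notation of Section III.

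**Theorem 2** (All Dimensions). *For admissible data with any numbers of inputs and outputs, $W_{\rm cvx}\le W_{\rm st}\le1.055\,W_{\rm cvx}$.*

*Proof.* Take $k,g$ from Lemma 3 with $a=\frac56$ and $\tau=\frac65e^{11/5}$. Because $k(0)=1$, the matrix $K=k(\Theta)$ has the form required by Lemma 2. Write (5) as

$$L(y-Ax)=\begin{pmatrix}I&-\sqrt\tau K\end{pmatrix}\begin{pmatrix}v\\Ex/\sqrt\tau\end{pmatrix}.$$

On $\mathbb T$ the matrix $\Theta$ is unitary, so $I+\tau KK^*\preceq g(\Theta)g(\Theta)^*$ by the spectral theorem. Hence

$$\|g(\Theta)^{-1}L(y-Ax)\|\le\sqrt{1+1/\tau}\,\|Cx\|.$$

Since $g(\Theta)^{-1}L=\Theta g(\Theta)^{-1}L_o$, the data are included by $(A,B,C)$ with

$$B=\sqrt{1+1/\tau}\;L_o^{-1}g(\Theta).$$

This is a unit: for $|z|\le1$ the eigenvalues of $\Theta(z)$ lie in the closed disk, where $g\ne0$. By (4), the new width $W'$ satisfies

$$\frac{W'}W=\sqrt{1+1/\tau}\,\prod_{j=1}^m\big(a_j|g(a_j)|\big)^{1/m}\le\sqrt{1+1/\tau}\,\max_{0\le u\le1}u|g(u)|.\tag{8}$$

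With $q=u/(1+u)$, our parameters give

$$u^2g_*(u)^2=\tfrac{121}{30}\,q^2e^{\frac{11}5(1-2q)}\le\tfrac56e^{1/5},$$

the maximum being at $q=5/11$. Finally,

$$(1+1/\tau)\,\tfrac56e^{1/5}=\tfrac56e^{1/5}+\tfrac{25}{36}e^{-2}<1.112<1.055^2.$$

Fix a small enough $\varepsilon$ in Lemma 3, and let $W$ approach $W_{\rm cvx}$. ∎

One pair of polynomials serves for all data and all dimensions. For a finite family satisfying the hypotheses of Proposition 1, it thus suffices to solve Problem 1 approximately at degree $O(1+\ell/(\eta\varepsilon))$, regularize, and compute one spectral factor. The result is a stable model of width at most $1.055(1+\varepsilon)W_{\rm st}$. With one output, the construction in Theorem 1 gives $(1+\varepsilon)W_{\rm st}$.

*Remark 2* (A Low-Order Formula). Inequality (8) needs only that $k(0)=1$, that $g$ is a unit, and that $1+\tau|k|^2\le|g|^2$ on $\mathbb T$. The choice $k=1-w$, $g=(5-3w)/2$, $\tau=15/4$ gives

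$$A=G_0-L_o^{-1}E,\qquad B=\tfrac12\sqrt{19/15}\;L_o^{-1}(5I-3\Theta).$$

This model loses a factor of at most $\frac{25}{24}\sqrt{19/15}<1.18$.

With a single input the residual $E$ has rank at most one, and the bound can be sharpened. For $0<c\le1$ define

$$\Psi_{a,c}(\tau)=J_a(\tau)+mJ_a(c^2/\tau),\qquad\psi(a,c)=\min_{\tau>0}\Psi_{a,c}(\tau),$$

$$\gamma_m=\sup_{0<a<1}\left(a^2e^{\psi(a,1)}\right)^{1/(2m)}.\tag{9}$$

The minimum exists because $\Psi_{a,c}$ tends to infinity at both ends.

**Proposition 3.** *Let $n=1$, let $a=\det\Theta(0)<1$, and suppose $\|E(z)\|\le c\|C(z)\|$ on $\mathbb T$. Then $W_{\rm st}^{2m}\le a^2e^{\psi(a,c)}W^{2m}$.*

*Proof.* Let $\tau_1$ minimize $\Psi_{a,c}$ and put $\tau_2=c^2/\tau_1$. Take the polynomials of Lemma 3 for $(a,\tau_i)$, and let $k_i,g_i$ denote their compositions with $\theta=\det\Theta$. Since $\theta I=\Theta\operatorname{adj}\Theta$, the matrix $K=k_1k_2I$ has the form required by Lemma 2. Write (5) as

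$$L(y-Ax)=S\begin{pmatrix}v\\\sqrt{\tau_2}\,k_2\|C\|x\end{pmatrix},\qquad S=\begin{pmatrix}I&-\dfrac{k_1E}{\sqrt{\tau_2}\,\|C\|}\end{pmatrix}.$$

The column has norm at most $|g_2|\,\|Cx\|$. The matrix $SS^*$ is real-rational and positive definite on $\mathbb T$, with

$$\det SS^*\le1+\tau_1|k_1|^2\le|g_1|^2.$$

By (S), choose a unit $B$ with $BB^*=|g_2|^2L^{-1}SS^*L^{-*}$. Then $\|B^{-1}L^{-1}S\|=1/|g_2|$, so $(A,B,C)$ includes the data. By (P) and (4),

$$|\det B(0)|\le a\,|g_1(0)|\,|g_2(0)|^m\,|\det L(0)|^{-1}.$$

Because $\theta(0)=a$, Lemma 3 gives $|g_i(0)|^2\le(1+\varepsilon)^2e^{J_a(\tau_i)}$. Let $\varepsilon\to0$. ∎

## VI. Example: Stable Plants with an Unstable Center

We now construct data on which Proposition 3 is tight. Fix $n=1$, $m\ge2$ and $a,c\in(0,1)$. Consider the regular, unstable model

$$L=\operatorname{diag}(\theta_a,1,\dots,1),\qquad N=-ce_1,\qquad C=1,\tag{10}$$

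whose width is $a^{-1/m}$. Let $\mathcal G$ be the family of all stable plants that it includes:

$$\mathcal G=\{G\in\mathcal R:\ \|LG+ce_1\|_\infty\le1\}.$$

These plants have gain at most $1+c$. The family contains the anchor $0$ and the constants $(1-c)e_i$. Although its members are stable, their responses surround the unstable center $L^{-1}N$.

**Lemma 5.** *There are $G_1,G_2,\ldots\in\mathcal G$ such that, at every nonreal $z\in\mathbb T$, the vectors $F_j(z)=L(z)G_j(z)+ce_1$ are dense in the unit sphere of $\mathbb C^m$.*

*Proof.* Take $r,r'\in(-1,1)$ and orthogonal real vectors $u,u'$ with $\|u\|^2+\|u'\|^2=1$. Put

$$f=\theta_a\cdot(\theta_ru+\theta_{r'}u').$$

Then $f\in\mathcal R$, $f(a)=0$, and $\|f\|=1$ on $\mathbb T$.

Fix a nonreal $z\in\mathbb T$. As $r$ crosses $(-1,1)$, the point $\theta_r(z)$ travels along $\mathbb T$ from $-1$ to $1$, so the points $\pm\theta_r(z)$ are dense in $\mathbb T$. Every unit vector $w$ has the form $e^{i\varphi}(u+iu')$ with $u,u'$ as above: choose $\varphi$ so that $e^{-2i\varphi}w^Tw$ is real. Signs can be absorbed into $u$ and $u'$, so the values $f(z)$ are dense in the sphere. By continuity, this stays true when the parameters range over one fixed countable dense set.

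Now put

$$F=\frac{\big(c+f_1,\ \sqrt{1-c^2}f_2,\ \dots,\ \sqrt{1-c^2}f_m\big)^T}{1+cf_1}.$$

This formula defines a homeomorphism of the unit sphere, whose inverse replaces $c$ by $-c$. Also $F\in\mathcal R$ and $F(a)=ce_1$. The pole of $L^{-1}$ therefore cancels in $G=L^{-1}(F-ce_1)$, and $G\in\mathcal G$. ∎

A stable model must cover this sphere from a displaced center. The next lemma gives the cost in volume.

**Lemma 6.** *Suppose that the ellipsoid $\{w:\|R^{-1}(w-Z)\|\le1\}$ contains the unit sphere of $\mathbb C^m$. Define $q\in[0,1)$, $s$ and $t$ by*

$$s=\frac q{1-q},\qquad t=\frac q{m-q},\qquad st=\|Z\|^2.$$

*Then $|\det R|^2\ge(1+s)(1+t)^m$. Moreover, $s$ and $t$ depend continuously on $Z$, and $s\le1+2m\|Z\|^2$.*

*Proof.* The product $st$ increases strictly and continuously from $0$ to $\infty$ with $q$, so $q$ is well defined and continuous in $Z$. Either $q\le\frac12$ and $s\le1$, or $t\ge1/(2m)$ and $s\le2m\|Z\|^2$.

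Rotate so that $Z=\|Z\|e_1$, and put $u=\sqrt{(1-q)/(m-q)}$. The average of $(w-Z)(w-Z)^*$ over the unit vectors $w=-ue_1\pm\sqrt{1-u^2}\,e_j$, $2\le j\le m$, is

$$\Sigma=\frac1{m-q}\operatorname{diag}\Big(\frac1{1-q},1,\dots,1\Big).$$

Containment gives $\operatorname{tr}(R^{-1}\Sigma R^{-*})\le1$. The arithmetic–geometric mean inequality then gives $|\det R|^2\ge m^m\det\Sigma=(1+s)(1+t)^m$. ∎

Let $\mathcal D_\infty$ be generated by $\mathcal G$. Let $\mathcal D_j$ be generated by $0$, the constants $(1-c)e_i$, and $G_1,\dots,G_j$.

**Proposition 4.** *We have $\lim_{j\to\infty}W_{\rm st}(\mathcal D_j)=W_{\rm st}(\mathcal D_\infty)=e^{\psi(a,c)/(2m)}$.*

*Proof.* Proposition 3, applied to (10) with $E=ce_1$, gives the upper bound for all these data sets.

For the lower bound, let a stable model $(A,B,C)$ include $\mathcal D_j$, and keep $L$ as in (10). The column $C$ does not vanish on $\mathbb T$, since two of the plants differ everywhere. Put

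$$Z=LA+ce_1,\qquad R=\|C\|\,LB.$$

Inclusion of a plant $G$ means that $\|R^{-1}(LG+ce_1-Z)\|\le1$ on $\mathbb T$. The constant plants give $\|R^{-1}Le_i\|\le2/(1-c)$ for each $i$. Since $L$ is unitary on $\mathbb T$, it follows that $\|R^{-1}\|\le\Lambda:=2\sqrt m/(1-c)$.

Let $\rho_j(z)\le2$ be the largest distance from a point of the sphere to $\{F_1(z),\dots,F_j(z)\}$. The ellipsoid with center $Z$ and matrix $(1+\Lambda\rho_j)R$ contains the sphere. With $s,t$ from Lemma 6, inequality (2) yields

$$2m\log W\ge\int\log(1+s)+m\int\log(1+t)-2m\int\log(1+\Lambda\rho_j).\tag{11}$$

The last term does not depend on the model. It tends to zero by Lemma 5 and dominated convergence, and it can be omitted if the model includes $\mathcal D_\infty$.

Because $A$ is stable, the first entry of $Z(a)$ equals $c$. Hence (P) gives $\int P_a\log(st)\ge\log c^2$. Both $s$ and $t$ are bounded, so their logarithms are integrable. Put $\log\tau=\int P_a\log s$. Lemma 4(i) and the monotonicity of $J_a$ give

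$$\int\log(1+s)\ge J_a(\tau),\qquad\int\log(1+t)\ge J_a(c^2/\tau).\tag{12}$$

The first two terms on the right of (11) therefore sum to at least $\psi(a,c)$. ∎

**Theorem 3** (Exact Loss for One Input). *Let $n=1$ and $m\ge2$. All admissible data satisfy $W_{\rm st}\le\gamma_mW_{\rm cvx}$, with $\gamma_m$ as in (9). No smaller constant is valid, even for data generated by finitely many stable plants. Moreover, $\gamma_m>1$.*

*Proof.* We first show that $\gamma_m>1$. For every $\tau$ we have $J_a(\tau)\ge\log\frac{1+\tau}{1+a^2\tau}$, because the two sides agree up to $\tau=1/a$ and the right side has slope at most $\mu$ in $\log\tau$. Take $a^2=1/m$ and $u=1/\tau$. Bernoulli's inequality and $\frac m{m+u}>\frac1{1+u}$ give

$$a^2e^{\Psi_{a,1}(\tau)}\ge\frac{1+u}{1+mu}\Big(1+\frac{(m-1)u}{m+u}\Big)^m>\frac{1+u}{1+mu}\Big(1+\frac{(m-1)u}{1+u}\Big)=1.$$

The minimum over $\tau$ is attained, so $\gamma_m>1$.

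The upper bound now follows from Lemma 1 and Proposition 3 with $c=1$. For sharpness, (10) shows that $W_{\rm cvx}(\mathcal D_j)\le a^{-1/m}$. By Proposition 4, any valid constant is at least $(a^2e^{\psi(a,c)})^{1/(2m)}$. The Lipschitz property of $J_a$ gives $\psi(a,c)\ge\psi(a,1)+2m\log c$. Let $c\to1$ and take the supremum over $a$. ∎

To evaluate $\psi(a,1)$, let $u$ be the smaller root of $(1+u)(1+a^2u)=m(1+a)^2u$. If $u\le a$, then $\tau=1/u$ is stationary and hence minimizes $\Psi_{a,1}$. Two instances follow.

| $m$ | $a$ | $u$ | Resulting bound |
|---|---|---|---|
| 2 | $4/5$ | $\approx0.2126$ | $\gamma_2>1.013$ |
| 6 | $3/5$ | $\approx0.0716$ | $\gamma_6>1.023$ |

Padding the plants with zero columns changes neither $W_{\rm st}$ nor $W_{\rm cvx}$: a model can be padded in the same way, or restricted to its first input. Theorems 1 and 3 and Proposition 2 therefore give the following.

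**Corollary 1.** *Fix $m,n\ge1$. The equality $W_{\rm st}=W_{\rm cvx}$ holds for all admissible data if and only if $m=1$. If $m\ge2$, some finite family of stable plants has no narrowest stable model.*

Approaching the infimum can also be very expensive.

**Theorem 4** (Gain of Nearly Optimal Models). *Take $m=2$ and $a=c=4/5$ in (10). There are $b_1,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, every stable model that includes $\mathcal D_\infty$ and has width at most $(1+\varepsilon)W_{\rm st}$ satisfies*

$$\|A\|_\infty\ge\exp(b_1/\sqrt\varepsilon).$$

*Proof.* Use the notation of Proposition 4, and write $\Psi=\Psi_{a,c}$. Since $4\log W\le\psi(a,c)+4\varepsilon$, inequalities (11) and (12) give

$$\Big[\int\log(1+s)-J_a(\tau)\Big]+\Big[\Psi(\tau)-\psi(a,c)\Big]\le4\varepsilon,$$

and both brackets are nonnegative.

On $(0,2]$, the derivative of $\Psi$ with respect to $\log\tau$ is at most $\frac19-2\nu_a(8/25)<-0.03$. For small $\varepsilon$, the second bracket therefore forces $\tau\ge3/2$, so that $a\tau\ge6/5$. Lemma 4(ii), applied to $s$ and the first bracket, gives $\max s\ge\mu^2\exp(b/\sqrt{4\varepsilon})$. Lemma 6 gives $s\le1+4(1+\|A\|_\infty)^2$. The claim follows with $b_1=b/5$ once $\varepsilon$ is small. ∎

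*Remark 3* (The Anchor Is Needed). Take $m=n=1$ and all triples with $|\theta_ay+cx|\le|x|$, now with $c$ large. These data have bounded gain, and $W_{\rm cvx}\le1/a$. A stable model must satisfy $|B|\,\|C\|\ge1+|\theta_aA+c|$ on $\mathbb T$. By (2), (P) and Lemma 4(i), $\log W_{\rm st}\ge J_a(c)$, which is unbounded in $c$.

## VII. Conclusion

On admissible data, the QIP extends to free poles and dynamic weights on both sides of the uncertainty. In the limit of large degree, the extension is lossless for all such data exactly when there is one output. In every dimension, a spectral factorization and a fixed formula restore stability at a cost of at most 5.5% in width, where centering on a known plant can cost 100%.

The worst-case loss is determined exactly for single-input and for single-output systems. Over all dimensions we have only placed it between 1.023 and 1.055. The lower bounds concern this convexification and the existence and gain of optimal stable models; they do not show that $W_{\rm st}$ is hard to compute by other means. Theorem 4 also exposes a weakness of the cost: an average in decibels can reward very tall, narrow peaks. For controller design, the low-order formula of Remark 2 may be preferable to pursuing the last few percent.
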